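\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,paralist,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\wh{\widehat}
\def\R{\mathbb{R}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\title{\huge Distributed inference with time-varying block-diagonal gains: Exact conditions for stability and finite-time convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agents that track a discrete-time linear system by averaging their predictions with scalar weights, once per step, and correcting them with local measurements. The corrections form a block-diagonal gain, and distributed observability is often taken to guarantee that a stabilizing one exists. We determine when it exists, for gains that may depend on time and are designed offline from the model. The results are:
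\begin{inparaenum}[(i)]
\item for every real discrete-time time-invariant linear plant and every zero pattern of a memoryless gain, a formula for the infimal decay rate over time-varying gains, and exact conditions for stabilization and for finite-time convergence, both decidable in polynomial time for rational data;
\item with suitable constant weights and periodic gains, the estimator is stable whenever every source component of the agent network is detectable, a condition that every protocol needs, and without noise it is exact in finite time when these components are observable;
\item constant gains do not suffice: on a long path of $N$ agents whose two ends each measure one of two decoupled modes, no stochastic weights and constant gains are stabilizing once both modes exceed $1+O(\log N/N)$ in modulus.
\end{inparaenum}
The conditions in (i) are read from a digraph on the free entries of the gain. Besides fixed modes there is exactly one obstruction, a conserved product of eigenvalues.
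\end{abstract}

\section{Introduction}
In social and sensor networks, a state evolving under a system matrix $A$ is often monitored by agents none of which can estimate it alone. A simple remedy lets each agent average the predictions of its neighbors with a stochastic matrix $W$ and then add a multiple of its own innovation. Doostmohammadian and Khan~\cite{DK} derived this estimator from an equivalent centralized system. Its error evolves under
\begin{equation}\label{intro}
(I-K_kD_H)(W\otimes A),
\end{equation}
where $D_H$ collects the local observation matrices. They called the system distributedly observable when $(W\otimes A,D_H)$ is observable, and studied which measurements and links make it so.

Observability provides a stabilizing \emph{full} gain, but the agents can implement only a \emph{block-diagonal} one. In~\cite{DK} the search for such a gain is left to an iterative optimization, and later work infers the existence of a constant one from observability, see e.g.~\cite[Lemma~3]{DC}. Other analyses of single time-scale estimators guarantee stability only below a tracking capacity that depends on the network~\cite{KJ,DM}. Observers that work under the weakest possible assumption have a richer structure: Park and Martins~\cite{PM} add internal states, while Mitra and Sundaram~\cite{MS} use different consensus weights for different parts of the state. This paper asks what~\eqref{intro} itself can achieve.

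The question is an instance of decentralized output feedback without memory. For controllers \emph{with} memory, the obstructions are classical. They are the fixed modes in the time-invariant case~\cite{WD,CM}, and the quotient fixed modes in the time-varying case~\cite{AM,KO,GA}. For constant memoryless gains, stabilization is NP-hard even without a zero pattern~\cite{Lof,ACNT}. Brockett~\cite{Bro} asked, in continuous time, what time-varying memoryless gains can do. In discrete time, the closest results that we know concern one input and one output: periodic pole assignment~\cite{AeW}, a stabilizability criterion in dimension two~\cite{Leo}, and the theorem of Artstein and Weiss~\cite{AW} that a minimal triple $(F,b,c^\top)$ can be driven to zero in finite time if and only if $c^\top\mathrm{adj}(F)b\neq0$, see also~\cite{Wei}.

We make three contributions. \emph{First}, Theorem~\ref{main} solves the discrete-time stabilization and finite-time problems for memoryless time-varying gains, with any number of inputs and outputs and any zero pattern. It needs no genericity, invertibility, or minimality assumption. \emph{Second}, Theorem~\ref{network} shows that, with suitable constant scalar weights and periodic gains, the estimator of~\cite{DK} attains the best noise-free exponential rate of any protocol on the given network. On a strongly-connected network almost every $W$ will do, however unstable $A$ is. The network condition is that of~\cite{PM}; what is new is that neither extra states nor matrix weights are needed. \emph{Third}, Theorem~\ref{constant} shows that the time dependence cannot be dropped, even when $W$ is optimized.

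Three ingredients come from earlier work:
\begin{inparaenum}[(a)]
\item the decomposition along strongly-connected components follows~\cite{CM,GA};
\item treating the gain as a free input when the output is non-zero, and removing one state direction at a time, follows~\cite{AW};
\item equalizing growth rates by sending a fast direction into a slow one is the Ma\~n\'e--Bochi--Viana device~\cite{BV}, used for the lower spectral radius in~\cite{BM}.
\end{inparaenum}
Our main tool is a construction that joins a forward and a backward trajectory so that each supplies the non-zero outputs that the other needs.

Section~\ref{pre} formulates the problem. Section~\ref{graph} introduces the channel digraph, and Section~\ref{steer} constructs the trajectories used in Section~\ref{exact} to derive the exact conditions. Sections~\ref{agents} and~\ref{const} treat the estimator with time-varying and with constant gains. Section~\ref{ill} gives examples, and Section~\ref{con} concludes.

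\section{Preliminaries and Problem formulation}\label{pre}
Throughout, $\rho(\cdot)$ is the spectral radius and $e_i$ is the $i$th coordinate vector. Stochastic means non-negative with unit row sums.

\subsection{Social phenomenon and distributed estimator}
A state $\mb{x}_k\in\R^n$ is observed by $N$ agents:
\[
\mb{x}_{k+1}=A\mb{x}_k+\mb{v}_k,\qquad \mb{y}^i_k=H_i\mb{x}_k+\mb{r}^i_k,
\]
where the noises have bounded second moments. The matrix $A$ is constant, except in Proposition~\ref{ltv}. The \emph{social digraph} has an edge $j\to i$ when $a_{ij}$ is allowed to be non-zero. The agents communicate over a digraph $\mc{G}_W$. A weight $w_{ij}$ may be non-zero only if $j=i$ or $j$ sends to $i$. A \emph{source component} is a Strongly Connected Component (SCC) of $\mc{G}_W$ with no incoming link. For a set $S$ of agents, $H_S$ stacks the matrices $H_i$, $i\in S$.

The estimator is
\begin{equation}\label{est}
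\wh{\mb{x}}^i_{k|k-1}=\sum_j w_{ij}A\wh{\mb{x}}^j_{k-1|k-1},\qquad
\wh{\mb{x}}^i_{k|k}=\wh{\mb{x}}^i_{k|k-1}+K^i_k\big(\mb{y}^i_k-H_i\wh{\mb{x}}^i_{k|k-1}\big).
\end{equation}
With $K_k=\mathrm{blockdiag}(K_k^i)$ and $D_H=\mathrm{blockdiag}(H_i)$, the stacked noise-free error satisfies
\begin{equation}\label{err}
\boldsymbol{\epsilon}_k=(I-K_kD_H)(W\otimes A)\boldsymbol{\epsilon}_{k-1}.
\end{equation}
Reference~\cite{DK} uses $H_i^\top H_i$ in place of $H_i$, which gives the same set of error matrices. It also allows agents to forward measurements over an $\alpha$-network; this amounts to appending the received rows to $H_i$. If periodic gains make~\eqref{err} exponentially stable, then the mean-squared error under noise is bounded.

\subsection{Structured gains}
Each free entry of $K_k$ multiplies a matrix of rank at most one. We therefore consider
\begin{equation}\label{fam}
x_{t+1}=M(\theta(t))x_t,\qquad M(\theta)=F+\sum_{j=1}^m\theta_jb_jc_j^\top,\qquad\theta\in\R^m,
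\end{equation}
with arbitrary $F\in\R^{d\times d}$ and $b_j,c_j\in\R^d$. This covers $F+BKC$ for every zero pattern of $K$. We call $j$ a \emph{channel}. The gains depend on time only. A \emph{product of length $L\geq1$} is a matrix $P=M(\theta(L-1))\cdots M(\theta(0))$, and we write $|P|=L$. The optimal rate is
\[
\rho_*=\inf_P\rho(P)^{1/|P|}.
\]

\subsection{Problem formulation}
We address the following questions.
\begin{enumerate}[(a)]
\item What is $\rho_*$, and when is some product equal to zero?
\item On which agent networks can~\eqref{est} track the state?
\item Can the gains be taken constant?
\end{enumerate}

\section{The channel digraph:\\ A graph-theoretic decomposition}\label{graph}
We first split~\eqref{fam} into parts that use disjoint sets of gains.

\subsection{Free and conservative components}
{\bf Channel digraph}: Let $g_{jl}(z)=c_j^\top(zI-F)^{-1}b_l$. The channel digraph has nodes $1,\ldots,m$ and an edge $l\to j$ whenever $g_{jl}\not\equiv0$. Self-loops count as cycles.

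{\bf Order}: The order $\nu_{jl}$ of an edge is the lowest exponent in the Laurent expansion of $g_{jl}$ at $z=0$. By Cramer's rule, $|\nu_{jl}|\leq d$. The order of a cycle is the sum of the orders of its edges.

{\bf Free/Conservative SCC}: An SCC that contains a cycle is \emph{conservative} if all its cycles have positive order, i.e., if every loop transfer function vanishes at the origin. Otherwise it is \emph{free}.

{\bf Blocks}: The \emph{block} of an SCC $\mc{C}$ is a minimal realization of $[g_{jl}]_{j,l\in\mc{C}}$. Its state matrix is denoted by $F_{\mc{C}}$, and has dimension zero if $\mc{C}$ has no cycle. If $\mc{C}$ is conservative, then $F_{\mc{C}}$ is not nilpotent, since otherwise all its edges would have negative order. In this case, let $\gamma_{\mc{C}}>0$ be the geometric mean of the moduli of the non-zero eigenvalues of $F_{\mc{C}}$, counted with multiplicity.

{\bf Quotient fixed modes}: Following the terminology of~\cite{GA}, these are the roots of
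\[
\phi(z)=\det(zI-F)\Big/\prod_{\mc{C}}\det(zI-F_{\mc{C}}).
\]
The next lemma shows that $\phi$ is a polynomial.

\begin{lem}\label{tri}
In a suitable basis, all $M(\theta)$ are block-triangular. For each SCC $\mc{C}$, one diagonal block is the family~\eqref{fam} of the block of $\mc{C}$, and depends only on $(\theta_j)_{j\in\mc{C}}$. The other diagonal blocks are constant, and their characteristic polynomials multiply to $\phi$.
\end{lem}
\begin{proof}
Number the SCCs $\mc{C}_1,\mc{C}_2,\ldots$ so that no edge goes to an SCC with a higher number. Put $\mc{R}_0=0$ and
\[
\mc{R}_\kappa=\spn\{F^tb_l:\ t\geq0,\ l\in\mc{C}_1\cup\cdots\cup\mc{C}_\kappa\}.
\]
Then $c_j^\top\mc{R}_\kappa=0$ for $j$ in any later SCC. Let $\mc{U}_\kappa$ be the largest $F$-invariant subspace of $\mc{R}_\kappa$ annihilated by all $c_j^\top$, $j\in\mc{C}_\kappa$. We obtain a chain
\[
0\subseteq\mc{U}_1\subseteq\mc{R}_1\subseteq\mc{U}_2\subseteq\mc{R}_2\subseteq\cdots\subseteq\R^d.
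\]
For each $j$, every member of the chain contains $b_j$ or is annihilated by $c_j^\top$. Hence the chain is invariant under all $M(\theta)$. For $j\in\mc{C}_\kappa$, the matrix $b_jc_j^\top$ induces zero on every successive quotient other than $\mc{R}_\kappa/\mc{U}_\kappa$. On this quotient, the channels of $\mc{C}_\kappa$ form a controllable and observable realization of $[g_{jl}]_{j,l\in\mc{C}_\kappa}$.
\end{proof}

\emph{From here through Section~\ref{conssec}, $F,b_j,c_j,d,m$ refer to the block of one SCC that contains a cycle.} The system is thus controllable and observable from all its channels together, and every $b_j$ and $c_j$ is non-zero.

\subsection{Phases}\label{phases}
We use a standard fact about periods. Suppose that each edge of a finite strongly-connected digraph carries a non-empty set of integer labels. A walk picks one label on each edge it uses, and its total is their sum. Suppose that the totals of closed walks are positive, with greatest common divisor $q$. Then there are residues $p_j$ modulo $q$ such that every label on $l\to j$ is congruent to $p_j-p_l$. Moreover, every sufficiently large integer congruent to $p_j-p_l$ is the total of a walk from $l$ to $j$.

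Label $l\to j$ with all $\ell\geq1$ such that $c_j^\top F^{\ell-1}b_l\neq0$. Let $q$ and $p_j$ be as above, and define
\[
X_t=\spn\{F^{\ell-1}b_l:\ \ell\geq1,\ p_l+\ell\equiv t \pmod q\}.
\]

\begin{lem}\label{grade}
We have $\R^d=X_0\oplus\cdots\oplus X_{q-1}$. Moreover, $FX_t\subseteq X_{t+1}$, $b_j\in X_{p_j+1}$, and $c_j^\top X_t\neq0$ exactly when $t\equiv p_j$. In particular, $M(\theta)X_t\subseteq X_{t+1}$.
\end{lem}
\begin{proof}
The inclusions follow from the definition, as does $c_j^\top X_t=0$ for $t\not\equiv p_j$. The subspaces span $\R^d$ by controllability, so $c_j^\top X_{p_j}\neq0$. Suppose that $\sum_{t=0}^{q-1}v_t=0$ with $v_t\in X_t$. For each $j$ and $s$, at most one term of $\sum_tc_j^\top F^sv_t=0$ can be non-zero, so all vanish. Observability gives $v_t=0$.
\end{proof}

A vector is \emph{homogeneous} if it lies in some $X_t$.

\section{Steering one state at a time}\label{steer}
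A \emph{trajectory} on $[t_0,t_1]$ is a solution of
\[
x_{t+1}=Fx_t+\sum_jb_ju_j(t),\qquad y_j(t)=c_j^\top x_t,\qquad t_0\leq t<t_1.
\]
A pair $(j,t)$ is a \emph{slot}. A trajectory \emph{uses} the slot if $u_j(t)\neq0$, and is \emph{active} there if $y_j(t)\neq0$. It is \emph{admissible} if it is active at every slot that it uses. The admissible trajectories are exactly the solutions of~\eqref{fam}: take $\theta_j(t)=u_j(t)/y_j(t)$ at the active slots. Note that a generic linear combination of finitely many trajectories on a finite interval is active wherever at least one of them is.

A slot is \emph{in phase} if $t\equiv p_j$. A trajectory is in phase if $x_t\in X_t$ and it uses only in-phase slots. Any trajectory can be \emph{projected} to one in phase, by keeping the $X_t$-component of $x_t$ and the in-phase inputs. By Lemma~\ref{grade}, this preserves the in-phase outputs, and hence admissibility. By controllability and projection, any vector of $X_t$ can be steered to any vector of $X_{t+d}$ in $d$ steps using in-phase slots only.

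\subsection{Joining two trajectories}
\begin{lem}\label{join}
Let $J$ be a set of slots, and $t_0\leq s-\ell<s+\ell\leq t_1$. Suppose that:
\begin{enumerate}[(i)]
\item an admissible trajectory on $[t_0,s]$, the head, goes from $x$ to $v$ and is active at all slots of $J$ with $s-\ell\leq t<s$;
\item an admissible trajectory on $[s,t_1]$, the tail, goes from $v'$ to $x'$ and is active at all slots of $J$ with $s\leq t<s+\ell$;
\item using only slots of $J$, one can steer $0$ to $v'$ on $[s-\ell,s]$, and $v$ to $0$ on $[s,s+\ell]$.
\end{enumerate}
Then an admissible trajectory on $[t_0,t_1]$ goes from $x$ to $\varepsilon x'$ for some $\varepsilon\neq0$.
\end{lem}
\begin{proof}
Let $\xi$ follow the head, steer $v$ to $0$, and stay at $0$. Let $\xi'$ stay at $0$ until time $s-\ell$, steer to $v'$, and follow the tail. At every slot before time $s$ used by either of them, $\xi$ is active. At every other slot used by either of them, $\xi'$ is active. Hence $\xi+\varepsilon\xi'$ is admissible for all but finitely many $\varepsilon$.
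\end{proof}

This proof uses only linearity, so the lemma holds for any linear system, including a time-varying one. For a block, we take $\ell=d$ and let $J$ be the in-phase slots. Condition (iii) then holds for every in-phase head and tail.

\subsection{Constructing the head}
\begin{lem}\label{head}
Let $0\neq x\in X_{t_0}$. On any finite interval $[t_0,s]$, some admissible in-phase trajectory starts at $x$ and is active at all in-phase slots with $t\geq t_0+d^2$.
\end{lem}
\begin{proof}
Let $V_0(x)=\R x$, and let $V_t(x)$ be the span of all $Px$ with $|P|=t$. Then
\[
V_{t+1}=\mc{L}(V_t),\qquad \mc{L}(V)=FV+\spn\{b_j:\ c_j^\top V\neq0\},
\]
and $\mc{L}$ preserves sums and inclusions of subspaces. We claim that $V_t(x)=X_{t_0+t}$ for $t\geq d^2$. Each output in the statement is then a non-zero polynomial in the gains, so generic gains prove the lemma.

By observability, $b_l\in V_\tau(x)$ for some $l$ and some $\tau\leq d$. If $b_i\in V_t(x)$ and $i\to j$ has label $\ell$, then $b_j\in V_{t+\ell}(x)$. Hence $b_j\in V_t(x)$ for all large $t$ with $t_0+t\equiv p_j+1$. Each $X_t$ is spanned by finitely many of its generators, so the claim holds for all sufficiently large $t$. The same applies with $b_l$ in place of $x$.

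It remains to bound the transient. The sums $V_0(b_l)+\cdots+V_t(b_l)$ increase strictly until they become constant, and their limit is $\R^d$. They reach it by $t=d-1$. Thus $c_l^\top V_{\ell-1}(b_l)\neq0$ for some $1\leq\ell\leq d$. This gives $b_l\in V_\ell(b_l)$, and $q$ divides $\ell$ by Lemma~\ref{grade}. The chain $V_0(b_l)\subseteq V_\ell(b_l)\subseteq V_{2\ell}(b_l)\subseteq\cdots$ is constant from index $(d-1)\ell$ on. From there $V_t(b_l)$ is $\ell$-periodic in $t$, so it already equals $X_{p_l+1+t}$. Since $V_t(x)\supseteq V_{t-\tau}(b_l)$ and $\tau+(d-1)\ell\leq d^2$, the claim follows.
\end{proof}

\subsection{Constructing the tail}
For a slot $(l,\tau)$, let $x_t$ be the coefficient of $z^{\tau-t}$ in the Laurent expansion of $(zI-F)^{-1}b_l$ \emph{at the origin}. Comparing coefficients in $(zI-F)(zI-F)^{-1}b_l=b_l$ shows that this is a trajectory on $\mathbb{Z}$ that uses only the slot $(l,\tau)$. We call it the \emph{backward response} of the slot. Its state vanishes for $t>\tau+d$. It is active at $(j,\tau-\eta)$ exactly when $z^\eta$ occurs in the expansion of $g_{jl}$ at the origin.

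\begin{lem}\label{tail0}
Suppose that the SCC is free. On any finite interval $[s,t_1]$, some admissible in-phase trajectory ends at $0$ and is active at all in-phase slots with $t<t_1-md$.
\end{lem}
\begin{proof}
Take a cycle of order at most zero. Delete one of its edges, and extend the remaining path to a directed spanning tree rooted at its first node. Choose integers $\tau_j$ with $\tau_j=\tau_l-\nu_{jl}$ on every tree edge $l\to j$. On the deleted edge, $\tau_j\leq\tau_l-\nu_{jl}$, because the cycle has order at most zero. Hence every $j$ has an incoming edge $l\to j$ with $\tau_j+\nu_{jl}\leq\tau_l$. The $\tau_j$ differ by at most $(m-1)d$. Shift them so that the largest is $t_1-d-1$.

Let $Z=\{(j,t):t\leq\tau_j\}$. This set contains all slots with $t<t_1-md$. For $(j,t)\in Z$ and $l$ as above, the slot $(l,t+\nu_{jl})$ lies in $Z$, and its backward response is active at $(j,t)$. Restrict to $[s,t_1]$ a generic combination of the backward responses of the slots of $Z$ with time at least $s-d$. It uses only slots of $Z$, is active at all slots of $Z$ in the interval, and ends at $0$. Its projection is the required trajectory.
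\end{proof}

\begin{lem}\label{tail1}
Suppose that the SCC is conservative. Let $P$ be a product whose length is divisible by $q$, and let $0\neq x'\in X_{t_1}\cap\range P^d$. There is a $T$ such that, on any finite interval $[s,t_1]$, some admissible in-phase trajectory ends at $x'$ and is active at all in-phase slots with $t<t_1-T$.
\end{lem}
\begin{proof}
The matrix $P$ is invertible on $X_{t_1}\cap\range P^d$. Repeating its gains therefore gives an admissible in-phase trajectory $\xi$ on $(-\infty,t_1]$ that ends at $x'$. If all its outputs vanished at $d$ consecutive times, so would its inputs, and observability would force $x'=0$. Hence $\xi$ is active at some slot $(l_0,\tau_0)$ with $\tau_0<t_1-md$. This slot is in phase.

Relabel each edge $l\to j$ with the exponents of $g_{jl}$ at the origin. Closed walks have positive totals because the SCC is conservative. Consequently every walk has total at least $-(m-1)d$. The exponents of a rational function $g$ are all congruent to $c$ modulo $q'$ if and only if $g(\omega z)=\omega^cg(z)$ for $\omega=e^{2\pi\sqrt{-1}/q'}$. This holds for the expansions at $0$ and at $\infty$ alike, and the old labels are the negatives of the exponents at $\infty$. It follows from Section~\ref{phases} that the new labels have the same period $q$, with residues $-p_j$.

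Let $Z$ consist of $(l_0,\tau_0)$ and all slots $(j,\tau_0-\eta)$, where $\eta$ is the total of a walk from $l_0$ to $j$. Then $Z$ contains all in-phase slots before some time $t_1-T$. All its slots have time less than $t_1-d$, so their backward responses vanish at $t_1$. At each slot of $Z$, either $\xi$ or the backward response of some slot of $Z$ is active. Choose one such trajectory for each slot of $Z$ in $[s,t_1]$, and combine these generically with $\xi$. The result is admissible on $[s,t_1]$, is active at all slots of $Z$ there, and ends at a non-zero multiple of $x'$. Rescale and project it.
\end{proof}

\section{Exact conditions for structured gains}\label{exact}
We treat the two types of SCC separately and then combine them.

\subsection{Free components}
\begin{prop}\label{free}
In the block of a free SCC, some product of length at most $d^2(d+m+2)$ is zero.
\end{prop}
\begin{proof}
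Let $0\neq x\in X_{t_0}$. Apply Lemmas~\ref{join}, \ref{head} and~\ref{tail0} with $s=t_0+d^2+d$ and $t_1=s+d+md$. They give a product of length $d(d+m+2)$ that annihilates $x$. Now take a homogeneous basis of $\R^d$. Annihilate its first vector, then the image of the second, and so on. All these images are homogeneous by Lemma~\ref{grade}.
\end{proof}

\subsection{Conservative components}\label{conssec}
Let $r\geq1$ be the number of non-zero eigenvalues of $F$, and write $\gamma=\gamma_{\mc{C}}$.

\begin{prop}\label{volume}
In the block of a conservative SCC, every product $P$ of length $L$ has exactly $r$ non-zero eigenvalues, and the product of their moduli is $\gamma^{rL}$. In particular, $\rho(P)\geq\gamma^L$.
\end{prop}
\begin{proof}
Let $B$ have columns $b_j$, let $C$ have rows $c_j^\top$, and let $\Sigma$ be the cyclic shift of size $L$. Let $\Theta$ be the diagonal matrix of all the gains $\theta_j(t)$ in $P$. The block-cyclic matrix
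\[
(\Sigma\otimes I)\,\mathrm{blockdiag}\big(M(\theta(t))\big)=\Sigma\otimes F+(\Sigma\otimes B)\Theta(I\otimes C)
\]
has characteristic polynomial $\det(z^LI-P)$. Therefore
\begin{equation}\label{ratio}
\frac{\det(z^LI-P)}{\det(z^LI-F^L)}=\det\big(I-\Theta\wh{G}(z)\big),
\end{equation}
where $\wh{G}$ is the rational matrix with expansion $\sum_{\ell\geq1}z^{-\ell}\Sigma^\ell\otimes CF^{\ell-1}B$ at infinity. Its entry in row $(j,t)$ and column $(l,s)$ is
\[
\frac1L\sum_{\omega^L=1}\omega^{t-s}g_{jl}(\omega z).
\]
This entry vanishes identically if $l\to j$ is not an edge, and otherwise has order at least $\nu_{jl}$ at the origin.

Expand the right side of~\eqref{ratio} in principal minors. Apart from the term $1$, every term is a product over cycles, and each of these cycles projects to a closed walk of the channel digraph. All these terms vanish at $z=0$. Thus~\eqref{ratio} tends to $1$ as $z\to0$, so the characteristic polynomials of $P$ and $F^L$ have the same lowest-order term.
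\end{proof}

\begin{prop}\label{balance}
In the block of a conservative SCC, $\inf_P\rho(P)^{1/|P|}=\gamma$.
\end{prop}
\begin{proof}
For a product $P$, let $\lambda_1\geq\cdots\geq\lambda_r$ be the logarithms of the moduli of its non-zero eigenvalues, divided by $|P|$. Put
\[
\Lambda_i(P)=\lambda_1+\cdots+\lambda_i=\frac{\log\rho(\wedge^iP)}{|P|},\qquad \Psi(P)=\sum_{i=1}^r\Lambda_i(P),
\]
where $\wedge^i$ denotes the exterior power. By Proposition~\ref{volume}, the $\lambda_i$ have mean $\log\gamma$. Hence $\Lambda_i\geq i\log\gamma$, and $\Psi_*=\inf_P\Psi(P)$ is finite. We claim that
\begin{equation}\label{gap}
\lambda_\kappa-\lambda_{\kappa+1}\leq2\big(\Psi(P)-\Psi_*\big),\qquad1\leq\kappa<r.
\end{equation}
Along a sequence minimizing $\Psi$, all gaps then tend to zero. So $\lambda_1\to\log\gamma$, which proves the proposition.

To prove~\eqref{gap}, assume that $\delta=\lambda_\kappa-\lambda_{\kappa+1}>0$. Replacing $P$ by $P^q$ changes no $\lambda_i$, so assume that $q$ divides $L=|P|$. Let $U$ be the real spectral subspace of the $\kappa$ eigenvalues of largest modulus. Let $U'$ be the complementary spectral subspace, and $\Pi$ the projector onto $U$ along $U'$. Since $P$ preserves each $X_t$, the subspaces $U$ and $U'\cap\range P^d$ are spanned by homogeneous vectors. Both are non-zero, the second because $\kappa<r$. Choose non-zero homogeneous vectors $x\in U$ and $x'\in U'\cap\range P^d$.

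Choose $t_1$ with $x'\in X_{t_1}$, take $T$ from Lemma~\ref{tail1}, and put $s=t_1-T-d$. Choose $t_0\leq s-d-d^2$ with $x\in X_{t_0}$. Lemmas~\ref{join}, \ref{head} and~\ref{tail1} give a product $Q$ with $Qx\in\R x'\subseteq U'$. Hence $\Pi Q\Pi$ has rank less than $\kappa$, i.e.,
\begin{equation}\label{kill}
(\wedge^\kappa\Pi)(\wedge^\kappa Q)(\wedge^\kappa\Pi)=0.
\end{equation}

Keep $P$ and $Q$ fixed, put $R_h=P^hQP^h$, and let $h\to\infty$. We have
\[
\wedge^\kappa P^h=\det(P|_U)^h\,\wedge^\kappa\Pi+E_h,\qquad\|E_h\|\leq e^{hL(\Lambda_\kappa(P)-\delta)+o(h)},
\]
with $|\det(P|_U)|=e^{L\Lambda_\kappa(P)}$. By~\eqref{kill}, every non-zero term in the resulting expansion of $\wedge^\kappa R_h$ contains a factor $E_h$. Since $|R_h|=2hL+|Q|$, we get $\limsup_h\Lambda_\kappa(R_h)\leq\Lambda_\kappa(P)-\delta/2$. For every other $i$, submultiplicativity gives $\limsup_h\Lambda_i(R_h)\leq\Lambda_i(P)$. Thus $\Psi_*\leq\Psi(P)-\delta/2$, which is~\eqref{gap}.
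\end{proof}

\subsection{Necessary and sufficient conditions}
We return to an arbitrary family~\eqref{fam} and state the main result.

\begin{theorem}\label{main}
For all real $F,b_j,c_j$,
\begin{equation}\label{formula}
\rho_*=\max\Big(\{0\}\cup\{|\lambda|:\phi(\lambda)=0\}\cup\{\gamma_{\mc{C}}:\mc{C}\text{ is conservative}\}\Big).
\end{equation}
Moreover:
\begin{enumerate}[(i)]
\item Some gain sequence makes all solutions of~\eqref{fam} tend to zero if and only if $\rho_*<1$. In that case a periodic sequence is exponentially stabilizing.
\item Some product is zero if and only if all quotient fixed modes are zero and no SCC is conservative. In that case there is a zero product of length at most $d^2(d+m+2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\bar\rho$ be the right side of~\eqref{formula}. By Lemma~\ref{tri} and Proposition~\ref{volume}, every product satisfies
\begin{equation}\label{lower}
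\|P\|\geq\rho(P)\geq\bar\rho^{\,|P|}.
\end{equation}
Conversely, let $\varepsilon>0$. Choose a zero product for each free block, and a product of rate at most $\gamma_{\mc{C}}+\varepsilon$ for each conservative block, by Propositions~\ref{free} and~\ref{balance}. Different blocks use different gains, so these sequences can be repeated simultaneously over a common period. The resulting product has rate at most $\bar\rho+\varepsilon$. With~\eqref{lower}, this proves~\eqref{formula}, part (i), and necessity in (ii).

Suppose that $\bar\rho=0$. A free block of dimension $d'$ has a zero product of length at most $d'd(d+m+2)$. So does a constant block of dimension $d'$, since it is nilpotent. Apply these gain sequences one after another, descending the invariant chain of Lemma~\ref{tri}. Each one maps a member of the chain into the next smaller member. The total length is at most $d^2(d+m+2)$.
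\end{proof}

\begin{rem}
For rational data, the conditions in (i) and (ii) are decidable in polynomial time. The functions $g_{jl}$, the blocks, and $\phi$ are obtained by linear algebra. A minimum mean cycle computation with weights $\nu_{jl}$ classifies each SCC. The Schur--Cohn test decides whether $\phi$ is stable. Finally, $\gamma_{\mc{C}}<1$ means that the lowest non-zero coefficient of $\det(zI-F_{\mc{C}})$ has modulus less than one.
\end{rem}

\section{Recovering the state at each agent}\label{agents}
The error dynamics~\eqref{err} have the form~\eqref{fam} with $F=W\otimes A$. There is one channel $(i,a,h)$ for each agent $i$, each state index $a$, and each non-zero row $h^\top$ of $H_i$, with
\[
b=e_i\otimes e_a,\qquad c^\top=(e_i\otimes h)^\top F.
\]
Theorem~\ref{main} thus decides, for every $W$, $A$ and $H_i$, whether a stabilizing sequence of block-diagonal gains exists. We now relate its condition to distributed observability and to the agent network.

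\subsection{The role of distributed observability}
Let $B_H$ consist of the block columns $e_i\otimes I_n$ of the agents with $H_i\neq0$.

\begin{prop}\label{given}
Let $A$ be non-singular, and let $W$ be non-singular, stochastic and irreducible. Then $\rho_*$ is the largest modulus of an uncontrollable or unobservable eigenvalue of $(W\otimes A,B_H,D_H)$, or zero if there is none. In particular, if every $H_i$ is non-zero, stabilizing periodic block-diagonal gains exist if and only if $(W\otimes A,D_H)$ is detectable.
\end{prop}
\begin{proof}
The case without channels is trivial. Call $(i,a)$ the input and $(i,h)$ the output of the channel $(i,a,h)$. The transfer function from input $(i,a)$ to output $(i',h')$ is an entry of $G(z)=D_HF(zI-F)^{-1}B_H$. Its Markov parameters are $(W^t)_{i'i}\,h'^\top A^te_a$, $t\geq1$. Since $W$ is irreducible and $A$ is non-singular, every agent with $H_i\neq0$ reaches every output through at least one of its inputs.

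Let $\mc{C}$ be the set of channels with an outgoing edge. Take $l\in\mc{C}$, whose input reaches some output $(i',h')$, and let $j$ be any channel. Choose $a'$ so that the input $(i',a')$ reaches the output of $j$. Then $l\to(i',a',h')\to j$. Hence $\mc{C}$ is an SCC, and no other SCC has a cycle. Since $G(0)=-D_HB_H$, each channel $(i,a,h)$ with $h_a\neq0$ has a self-loop of order zero. Thus $\mc{C}$ is free, and it includes every output.

The transfer matrix of $\mc{C}$ arises from $G$ by deleting zero rows and columns and repeating others. So $F_{\mc{C}}$ is the state matrix of a minimal realization of $G$. By the Kalman decomposition, the roots of $\phi$ are the uncontrollable or unobservable eigenvalues of $(F,B_H,D_HF)$. As $F$ is non-singular, $D_HF$ may be replaced by $D_H$. Now apply Theorem~\ref{main}.
\end{proof}

For generic weights, Lemma~\ref{join} gives a direct construction with a shorter horizon. It also allows the social weights to vary with time, as in the model of~\cite{DK}, provided that they are known in advance.

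\begin{prop}\label{ltv}
Let $W$ be non-singular with non-zero diagonal entries, and let $(W,e_i)$ be controllable for every $i$. Replace $A$ by a sequence of non-singular matrices $A_k$. Suppose that $(W\otimes A_k,D_H)$ is observable over every window of $\tau$ steps, i.e., under zero gains, every non-zero error produces a non-zero innovation within $\tau$ steps. Then some block-diagonal gains make the noise-free error zero after $Nn(\tau+2N)$ steps, for all initial errors.
\end{prop}
\begin{proof}
It suffices to annihilate one given error within $\tau+2N$ steps from any starting time, and to repeat this for the images of a basis. Use zero gains until some output $(i,h)$ is non-zero. Let $J$ consist of the slots of the channels $(i,a,h)$, $a=1,\ldots,n$. Together they add an arbitrary vector $u\in\R^n$ to the error of agent $i$.

An input $u$ changes the next output $(i,h)$ by $w_{ii}h^\top A_ku$. So we can keep this output non-zero for $N$ steps, which gives a head. For the tail, run $N$ steps backward from zero. If the error of agent $i$ after a correction $u$ is $v$, then the output at that step is $h^\top(v-u)$. Choose $u$ to make it non-zero, and invert $W\otimes A_k$ to obtain the preceding error. Finally, inputs on $J$ over $N$ steps reach the sum of the subspaces $W^te_i\otimes\R^n$, $0\leq t<N$, which is the whole space. Lemma~\ref{join} applies with $\ell=N$.
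\end{proof}

\subsection{Necessary and sufficient connectivity}
Below, ``almost every $W$'' refers to Lebesgue measure on the polytope of stochastic matrices allowed by $\mc{G}_W$. Generic weights of this kind are also used in~\cite{PM}.

\begin{lem}\label{weights}
Let $\mc{G}_W$ be strongly-connected, let $A$ be non-singular, and let $A$ be observable from all measurements together. Then almost every $W$ satisfies the hypotheses of Proposition~\ref{ltv}, with $A_k=A$ and $\tau=Nn$.
\end{lem}
\begin{proof}
Let $\mu_1,\ldots,\mu_N$ be the eigenvalues of $W$. Consider the conditions:
\begin{enumerate}[(a)]
\item $\det W\neq0$, and $w_{ii}\neq0$ for all $i$;
\item $\mu_j\lambda\neq\mu_l\lambda'$ for $j\neq l$ and all eigenvalues $\lambda,\lambda'$ of $A$;
\item $(W,e_i)$ is controllable and $(W,e_i^\top)$ is observable, for all $i$.
\end{enumerate}
Each says that certain polynomials in $W$ do not vanish. None of these polynomials is identically zero on the linear space of matrices allowed by $\mc{G}_W$. For (a) and (b), take diagonal matrices. For (c), use Lin's theorem~\cite{Lin}: a structured pair is generically controllable if every node has a self-loop and is reachable from the input.

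Hence some matrix whose allowed entries are all positive satisfies (a)--(c). These conditions are invariant under scaling and diagonal similarity, so by the Perron--Frobenius theorem some stochastic matrix satisfies them. Being polynomial, they hold almost everywhere on the polytope.

By (b), $W$ has distinct eigenvalues, and every eigenvector of $W\otimes A$ is $v\otimes v'$ for eigenvectors $v$ of $W$ and $v'$ of $A$. By (c), $v$ has no zero entry. So $D_H(v\otimes v')=0$ would give $H_iv'=0$ for all $i$, which is impossible. The PBH test shows that $(W\otimes A,D_H)$ is observable.
\end{proof}

\begin{theorem}\label{network}
Let $A$, the matrices $H_i$, and $\mc{G}_W$ be arbitrary. Let $\sigma$ be the largest modulus of an unobservable eigenvalue of $(A,H_S)$ over all source components $S$, with $\sigma=0$ if there is none.
\begin{enumerate}[(i)]
\item There are a constant stochastic $W$ and block-diagonal gains of period $L=O(N^2n^2)$ such that the transition matrix of~\eqref{err} over one period has spectral radius at most $\sigma^L$. If $\sigma=0$, this matrix is zero. If $\mc{G}_W$ is strongly-connected, almost every $W$ can be used.
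\item If $\sigma>0$, no deterministic protocol on $\mc{G}_W$ makes all noise-free errors $o(\sigma^k)$ for every initial state.
\end{enumerate}
In particular, the estimator~\eqref{est} can be made stable if and only if $(A,H_S)$ is detectable for every source component $S$.
\end{theorem}
\begin{proof}
(i) First let $\mc{G}_W$ be strongly-connected. Put $\mc{R}=\range A^n$, and let $\mc{O}$ be the intersection of $\mc{R}$ with the unobservable subspace of all measurements together. Use gains $K_k^i$ whose range lies in $\mc{R}$. The chain
\[
\R^N\otimes\mc{O}\subseteq\R^N\otimes\mc{R}\subseteq\R^N\otimes\R^n
\]
is then invariant under~\eqref{err}. On the top quotient the dynamics are constant and vanish after $n$ steps. On $\R^N\otimes\mc{O}$ they equal $W\otimes A|_{\mc{O}}$, whose spectral radius is at most $\sigma$. If $\sigma=0$, then $\mc{O}=0$.

The middle quotient, if non-zero, carries the error dynamics of the system induced on $\mc{R}/\mc{O}$. This system is observable, its state matrix is non-singular, and any gain for it lifts to a gain with range in $\mc{R}$. For almost every $W$, Lemma~\ref{weights} and Proposition~\ref{ltv} annihilate this quotient in at most $Nn(Nn+2N)$ steps. One period consists of $n$ steps with zero gains, followed by these steps.

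On a general network, use this design in each source component, padding with zero gains to a common period. Every other agent is reachable from a source component. Choose a directed forest that realizes these paths. Each such agent puts weight one on its parent and uses zero gain. These agents contribute a nilpotent diagonal block. Append $N$ more steps with zero gains to the period. If $\sigma=0$, these steps clear their errors as well.

(ii) For some source component $S$, there is an unobservable state $x$ with $\|A^kx\|\geq c\sigma^k$ for all $k$, where $c>0$. The agents of $S$ receive the same data from the initial states $0$ and $x$. Their errors cannot be $o(\sigma^k)$ in both cases.
\end{proof}

The condition can be stated on the two digraphs alone.

\begin{cor}\label{struct}
Suppose that each measurement reads a single state. If, for every source component $S$, every cycle of the social digraph has a path to a state measured in $S$, then $\sigma=0$ for almost every choice of social weights. The estimator~\eqref{est} can then be made exact in finite time in the absence of noise. Otherwise, $\sigma>1$ on a non-empty open set of social weights.
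\end{cor}
\begin{proof}
The first claim is a standard fact on structured systems, which we verify by counting dimensions. Let $Av=\lambda v$ with $\lambda\neq0$, $v\neq0$ and $H_Sv=0$. Let $T$ be the support of $v$. Every state in $T$ has an in-neighbor in $T$, so $T$ contains a cycle. As $T$ contains no state measured in $S$, some $j\notin T$ has an in-neighbor in $T$. The rows of $Av=\lambda v$ indexed by $T\cup\{j\}$ impose $|T|+1$ independent affine conditions on the weights. The pair $(\lambda,v)$, with $v$ taken up to scale, has only $|T|$ complex parameters. So such weights lie in a proper algebraic subset.

If some cycle has no such path, the states reachable from it span an invariant subspace annihilated by $H_S$. On this subspace, $A$ has spectral radius greater than one whenever all weights exceed one.
\end{proof}

\begin{rem}
Contractions, and the direct links from Type-$\alpha$ agents required in~\cite{DK}, do not appear in Corollary~\ref{struct}. They concern observability at the eigenvalue zero, which matters for recovering past states but not for tracking the current one.
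\end{rem}

\section{Limits of constant gains}\label{const}
Let $\mc{G}_W$ be the undirected path on $1,\ldots,N$, and take
\begin{equation}\label{path}
A=\mathrm{diag}(a_1,a_2),\qquad H_1=[1\ \ 0],\qquad H_N=[0\ \ 1],\qquad H_i=0\ \text{otherwise},
\end{equation}
with $a_1a_2\neq0$. In the language of~\cite{DK}, there are two Type-$\beta$ agents, no contraction, and a strongly-connected network. For almost every $W$, the pair $(W\otimes A,D_H)$ is observable by Lemma~\ref{weights}, and periodic gains annihilate the error by Theorem~\ref{network}. We show that constant gains fail for all $W$ at once.

\begin{lem}\label{jacobi}
Let $W$ be a stochastic tridiagonal matrix of size $N$. Obtain $T_1$ by multiplying its first row by a real number, and $T_2$ by multiplying its last row by a real number. Each $T_i$ has at most two non-real eigenvalues, counted with multiplicity. For $N$ larger than an absolute constant,
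\[
\max\{\rho(T_1),\rho(T_2)\}\geq1-\frac{4\log N}{N}.
\]
\end{lem}
\begin{proof}
The characteristic polynomial of a tridiagonal matrix depends only on its diagonal and on the products of opposite off-diagonal entries. Let $Y$ be the symmetric tridiagonal matrix with diagonal $w_{ii}$ and off-diagonal entries $\sqrt{w_{i,i+1}w_{i+1,i}}$. It has the spectrum of $W$. So $\|Y\|=1$, and $Y\psi=\psi$ for a real unit vector $\psi$.

Let $\delta$ be the multiplier that defines $T_1$. Put $\varsigma=1$ if $\delta\geq0$, and $\varsigma=-1$ otherwise. Obtain $Y_1$ from $Y$ by multiplying the entries $(1,1)$, $(2,1)$ and $(1,2)$ by $\delta$, $\sqrt{|\delta|}$ and $\varsigma\sqrt{|\delta|}$, respectively. Then $Y_1$ has the spectrum of $T_1$, and is self-adjoint for the Hermitian form
\[
[x,y]=\varsigma x_1\bar y_1+\sum_{i\geq2}x_i\bar y_i.
\]

Put $r=\rho(T_1)$. We claim that there are a number $\zeta$ with $|\zeta|\leq r$ and a $Y_1$-invariant subspace $\mc{Z}\supseteq\range(Y_1-\zeta I)$, of codimension at most one, on which the form is non-negative. If $\varsigma=1$, take $\zeta=0$ and $\mc{Z}=\mathbb{C}^N$. If $\varsigma=-1$, then $Y_1$ has an eigenvector $v$ with $[v,v]\leq0$. This is the simplest case of Pontryagin's theorem~\cite{GLR}: otherwise, splitting off positive eigenvectors one at a time would show that the form is positive definite. Write $Y_1v=\bar\zeta v$ and take $\mc{Z}=\{x:[x,v]=0\}$. It is invariant and contains the range of $Y_1-\zeta I$. It contains no $x$ with $[x,x]<0$, since the form is positive definite on the orthogonal complement of such an $x$, and this complement would contain $v$.

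By the Cauchy--Schwarz inequality, the null vectors of $\mc{Z}$ form an invariant subspace. It meets $\{x_1=0\}$ trivially, so its dimension is at most one. On the quotient of $\mc{Z}$ by this subspace, $Y_1$ is self-adjoint for a positive definite form. Hence $Y_1$ has at least $N-2$ real eigenvalues, and
\begin{equation}\label{contr}
[Y_1^tx,Y_1^tx]\leq r^{2t}[x,x],\qquad x\in\mc{Z},\ t\geq0.
\end{equation}
Reversing the path gives the same conclusions for $T_2$.

Choose $i$ with $|\psi_i|\geq N^{-1/2}$. After reversing the path if necessary, $i\geq\lfloor N/2\rfloor+1$. We may assume $r<1$. Put $t=\lfloor N/2\rfloor-2$. For $s\leq t+1$, we have $Y_1^se_i=Y^se_i$, and this vector has zero first entry. So~\eqref{contr}, applied to $x=(Y-\zeta I)e_i$, gives
\[
\frac{1-r}{\sqrt N}\leq|\psi^\top Y^tx|\leq\|Y^tx\|\leq r^t\|x\|\leq2r^t.
\]
If $r<1-4\log N/N$, the left side exceeds $4N^{-3/2}\log N$, while the right side is $O(N^{-2})$. This is impossible for large $N$.
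\end{proof}

\begin{theorem}\label{constant}
There are absolute constants $C_0$ and $N_0$ with the following property. If $N\geq N_0$ and
\[
\min\{|a_1|,|a_2|\}>1+C_0\frac{\log N}{N},
\]
then for the system~\eqref{path}, $\rho\big((I-KD_H)(W\otimes A)\big)>1$ for every stochastic $W$ on the path and every constant block-diagonal $K$.
\end{theorem}
\begin{proof}
Write $K^1=[k_1\ k_2]^\top$ and $K^N=[k_3\ k_4]^\top$. Grouping the errors by state coordinate, the error matrix is
\[
E=\begin{bmatrix}a_1T_1&-a_2k_3e_Ne_N^\top W\\-a_1k_2e_1e_1^\top W&a_2T_2\end{bmatrix},
\]
where $T_1=(I-k_1e_1e_1^\top)W$ and $T_2=(I-k_4e_Ne_N^\top)W$. A closed walk in the digraph of $E$ that uses one off-diagonal block must use both. It then visits agents $1$ and $N$, so its length is at least $2(N-1)$. Therefore
\begin{equation}\label{trace}
\tr E^t=\tr\big((a_1T_1)^t\big)+\tr\big((a_2T_2)^t\big),\qquad1\leq t\leq N.
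\end{equation}

By Lemma~\ref{jacobi}, the eigenvalues of $a_1T_1$ and $a_2T_2$ are real, except for at most two conjugate pairs with arguments $\pm\varphi_1$ and $\pm\varphi_2$. Put $s=2\lfloor N/72\rfloor$. Among the $37$ points $\ell s(\varphi_1,\varphi_2)$ modulo $2\pi$, $0\leq\ell\leq36$, two lie in the same square of a $6\times6$ grid. Hence there is an even $t$, with $s\leq t\leq N$, such that $\cos t\varphi_1$ and $\cos t\varphi_2$ are at least $1/2$. Every eigenvalue $\lambda$ of $a_1T_1$ or $a_2T_2$ then satisfies $\mathrm{Re}\,\lambda^t\geq|\lambda|^t/2$.

Suppose that $\rho(E)\leq1$. Then $\tr E^t\leq2N$, and~\eqref{trace} gives $|\lambda|^t\leq4N$ for all these eigenvalues. So $|a_i|\rho(T_i)\leq(4N)^{1/s}$ for $i=1,2$. By Lemma~\ref{jacobi},
\[
\min\{|a_1|,|a_2|\}\leq\frac{(4N)^{1/s}}{1-4\log N/N}=1+O\Big(\frac{\log N}{N}\Big).\qedhere
\]
\end{proof}

Thus, for any fixed $|a_1|,|a_2|>1$, every constant design fails on all sufficiently long paths. No algorithm can produce a constant stabilizing gain from distributed observability alone.

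\section{Illustrations}\label{ill}
(a) \emph{Two agents}: Let $A=a$ be scalar, $H_1=1$, $H_2=0$, and $W=\frac13\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. The error matrix is $E_\delta=a\,\mathrm{diag}(\delta,1)W$, where $\delta=1-K^1$. Its trace is $2a(\delta+1)/3$ and its determinant is $a^2\delta/3$. Stability with a constant gain needs $|\delta+1|<3/|a|$ and $|\delta|<3/a^2$, which is impossible for $|a|\geq4$. However,
\[
E_0E_\delta E_0=a^3\,\frac{\delta+4}{9}\,e_2e_2^\top W.
\]
So the gains $1,5,1$ make both agents exact after three steps, for every $a$.

(b) \emph{No zero pattern}: Let $(F,B,C)$ be minimal, with transfer matrix $G$, and let the gain be full. Delete the zero columns of $B$ and the zero rows of $C$. Every row and column of $G$ is then non-zero, so the channel digraph is strongly-connected. Each non-zero entry of $G$ appears on a self-loop. Hence the SCC is conservative exactly when all entries of $G$ vanish at the origin. In that case $F$ is non-singular and $\rho_*=|\det F|^{1/d}$. In every other case some product is zero. With one input and one output, this recovers the criterion of~\cite{AW}.

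(c) \emph{An obstruction that the determinant misses}: Take two channels with $g_{11}=g_{22}=0$, $g_{12}=1/z$ and $g_{21}=z^2/(z^3-a)$, where $a\neq0$, in a minimal realization of dimension four. There is no quotient fixed mode. The characteristic polynomial of $M(\theta)$ is $z(z^3-\theta_1\theta_2z-a)$, so every closed-loop matrix is singular. Nevertheless, the only cycle has order $-1+2=1$, and $\rho_*=|a|^{1/3}$. For $|a|\geq1$, no memoryless gain sequence is stabilizing.

\section{Conclusions}\label{con}
We have characterized the infimal decay rate, stabilizability, and finite-time convergence of discrete-time linear time-invariant systems under memoryless time-varying gains with a prescribed zero pattern. The only obstructions are quotient fixed modes and conservative components. For distributed inference, one round of scalar averaging with periodic local gains can be made stable whenever any protocol can, whereas constant gains may fail on barely unstable systems. Our gains require the model and a common clock. We have not bounded their size or optimized the mean-squared error, and the trade-off between period and noise amplification is left open.

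\end{document}
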